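\documentclass[aps,pra,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand\mc[1]{\mathcal{#1}}
\newcommand\bs[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Optimal Gaussian Block Protocols for Idler-Free Discrimination of Thermal Barcodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Idler-free protocols discriminate patterns of bosonic channels by entangling the probes of different channels. We prove that Gaussian entanglement of this kind does not improve the error exponent for barcodes of phase-insensitive channels that share a transmissivity and differ in noise. Every fixed or dynamic Gaussian block protocol is matched or beaten by single-mode squeezed vacua of no greater energy. This holds for all pattern lengths, finite noise alphabets and energies, with arbitrary collective measurements, and yields a one-mode formula for the optimal binary exponent. The proof rests on a four-point inequality for the Chernoff overlap of Gaussian states. Unentangled probes also suffice for locating a target colder than its background. For backgrounds above the quantum noise limit, we determine how fast the number of searchable channels can grow with Gaussian probes, even ones entangled across all channel uses. Entanglement can, however, improve the exponent for locating a hot target. For additive noise and unlimited energy, in the limit of low noise and many channels, the two-mode dynamic protocol of Harney and Pirandola is optimal among Gaussian block protocols exactly when the noise ratio is at least $5.357\ldots$
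\end{abstract}

\maketitle

Many sensing problems ask for the arrangement of several quantum channels. In channel position finding (CPF), one target is hidden among background channels \cite{CPF}. In barcode decoding, every arrangement is possible. When the channels differ only in their noise, these tasks are called environment localisation, and they model thermal imaging and searches over frequency bands.

The ultimate limits of environment localisation are approached by bright two-mode squeezed vacuum (TMSV) states whose idlers are stored perfectly \cite{PL17,TW,EnvLoc}. To avoid this storage, Pereira \textit{et al.}\ entangled the probes of different channels with each other \cite{Pereira}. Harney and Pirandola then introduced dynamic protocols, which regroup the entangled channels from round to round \cite{HP1}. They derived analytical bounds for TMSV states placed on the edges of a graph, and proved an advantage over classical light \cite{HP2}.

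Those works evaluate particular Gaussian probes. They leave open which of the many Gaussian protocols is best, and whether the advantage comes from entanglement or from the squeezing that generates it. Later bounds on noise sensing either permit a perfect idler or treat particular probe families \cite{NairGu,ShiZhuang,Gardner}. Gaussian no-go theorems exist for error correction \cite{Niset} and for ancilla-assisted estimation of passive unitaries \cite{GongGuha}, but they do not bound discrimination exponents. To our knowledge, no matching converse was available for multipartite Gaussian probes of noise patterns.

Here we supply such converses. Each Gaussian block protocol has a disentangled version, which sends the outputs of its squeezers directly into the channels. For barcodes, and for CPF with a cold target, this version has at least the same error exponent. Unentangled probes also attain the Gaussian capacity for searching exponentially many channels. For a hot target at exponentially small error, entanglement can help. We solve that case for additive noise and unlimited energy, in the limit of low noise and many channels. All results assume a common transmissivity, so they do not cover the reading of loss patterns.

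Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:prot} defines the protocols. Section~\ref{sec:meth} presents the inequalities behind the converses, which Section~\ref{sec:res} applies to barcodes and CPF. Section~\ref{sec:concl} lists what remains open. Proofs are in the appendices.

\section{Preliminaries\label{sec:prelim}}

\subsection{Bosonic Noise Patterns}

The vacuum has variance $1/2$, so a covariance matrix (CM) is a real symmetric $V$ with $V+i\Omega/2\geq0$. Fix $\tau>0$ and a finite alphabet $\mc A$. Each $x\in\mc A$ labels a phase-insensitive Gaussian channel $\mc E_x$, which scales first moments by $\sqrt\tau$ and acts on CMs as
\begin{equation}
V\mapsto\tau V+\nu_xI,\qquad \nu_x\geq|1-\tau|/2 .
\end{equation}
The $\nu_x$ are distinct. This includes thermal-loss, amplifier and additive-noise ($\tau=1$) channels.

A pattern $\bs i\in\mc A^m$ specifies $\mc E_{\bs i}=\bigotimes_j\mc E_{i_j}$, and is drawn uniformly from an image space $\mc U$. For barcodes, $\mc U=\mc A^m$. For $\mc A=\{B,T\}$, the space $\mc U^u_{\rm CPF}$ consists of the patterns with exactly $u$ targets $T$. The target is \textit{cold} if $\nu_T<\nu_B$ and \textit{hot} otherwise.

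\subsection{Chernoff Overlaps}

For $0<\alpha<1$ define
\begin{equation}
Q_\alpha(\rho,\sigma)=\Tr\rho^\alpha\sigma^{1-\alpha},\qquad C_\alpha=-\ln Q_\alpha .
\end{equation}
The function $C_\alpha$ is non-negative, concave in $\alpha$, additive on tensor products, and non-increasing under channels. The overlap $Q_\alpha$ is jointly concave \cite{Lieb,Petz}. H\"older's inequality and $\|\rho^\alpha-\rho'^\alpha\|_{1/\alpha}\leq\|\rho-\rho'\|_1^\alpha$ \cite{Ando} give
\begin{multline}
|Q_\alpha(\rho,\sigma)-Q_\alpha(\rho',\sigma')|\\
\leq\|\rho-\rho'\|_1^\alpha+\|\sigma-\sigma'\|_1^{1-\alpha}.\label{eq:cont}
\end{multline}

We identify a zero-mean Gaussian state with its CM. Write $V=SDS^T$ with $S$ symplectic and $D=\bigoplus_k\omega_kI_2$, and set
\begin{align}
\Lambda_\alpha(\omega)&=\frac12\,
\frac{(\omega+\frac12)^\alpha+(\omega-\frac12)^\alpha}{(\omega+\frac12)^\alpha-(\omega-\frac12)^\alpha},\\
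G_\alpha(V)&=S\Lambda_\alpha(D)S^T,\\
z_\alpha(V)&=\sum_k\ln\left[(\omega_k+\tfrac12)^\alpha-(\omega_k-\tfrac12)^\alpha\right].
\end{align}
The formula of Pirandola and Lloyd \cite{PL08} then reads
\begin{multline}
C_\alpha(V,W)=\tfrac12\ln\det[G_\alpha(V)+G_{1-\alpha}(W)]\\
+z_\alpha(V)+z_{1-\alpha}(W).\label{eq:PL}
\end{multline}

Let $\zeta_n$ be the single-mode squeezed vacuum with $n=\sinh^2r$ photons. Its output has CM $\frac{\tau}{2}\,{\rm diag}(e^{-2r},e^{2r})+\nu_xI$, so
\begin{equation}
c^{xy}_\alpha(n)=C_\alpha\big(\mc E_x(\zeta_n),\mc E_y(\zeta_n)\big)
\end{equation}
is an elementary function. For a function $f$ of the photon number, we write
\begin{equation}
\hat f(N)=\sup\Big\{\sum_kq_kf(n_k):\sum_kq_kn_k\leq N\Big\},
\end{equation}
where $q$ ranges over finitely supported probability distributions. Two values of $n_k$ suffice, since there are only two linear constraints on $q$.

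\section{Unassisted Gaussian Protocols\label{sec:prot}}

\subsection{Fixed and Dynamic Block Protocols}

\begin{defin}\emph{(Gaussian Block Protocol):}
A protocol $\mc B$ is a finite list of triples $(\bs s_a,\psi_a,w_a)$. Here $\bs s_a\subseteq\{1,\dots,m\}$ is a probe-domain, $\psi_a$ is any Gaussian state with one mode per channel of $\bs s_a$, and the weights $w_a\geq0$ satisfy $\sum_{a:j\in\bs s_a}w_a=1$ for every $j$. With $M$ uses available per channel, it sends $\lfloor w_aM\rfloor$ copies of each $\psi_a$ and performs the best joint measurement on all outputs. It is unentangled if every domain is a single channel.
\end{defin}

The energy of $\mc B$ is its mean photon number per use, averaged over channels. Disjoint domains give the fixed protocols of Refs.~\cite{HP1,HP2}, and overlapping domains give the dynamic ones. In particular, a $k$-local nearest neighbour ($k$-LNN) protocol \cite{HP2} puts a TMSV state of weight $1/k$ on each edge of a $k$-regular graph. The complete graph gives the $k_{\max}$-LNN protocol.

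The error exponent $\xi=\lim_M(-M^{-1}\ln p_{\rm err})$ is
\begin{equation}
\xi(\mc B,\mc U)=\min_{\bs i\neq\bs i'\in\mc U}\sup_\alpha\sum_aw_a
C_\alpha\big(\mc E_{\bs i}(\psi_a),\mc E_{\bs i'}(\psi_a)\big).\label{eq:exp}
\end{equation}
The upper bound is due to Nussbaum and Szko\l a \cite{NS}, whose argument needs only discrete spectra. Attainability is Li's multiple Chernoff theorem \cite{Li}, applied after a Fock-space truncation that is then removed using Eq.~(\ref{eq:cont}). Irrational weights follow by approximation from both sides.

\subsection{The Disentangling Transformation\label{sec:flat}}

Any Gaussian state is a randomly displaced version of a pure, zero-mean Gaussian state with no more photons in any mode. Since $\tau$ is the same for all patterns, the receiver can apply that displacement after the channels. We may therefore take every probe to be pure and of zero mean.

Such a probe is a product $\bigotimes_k\zeta_{n_k}$ passed through a passive interferometer with unitary matrix $U$ \cite{Braunstein}. Channel $j$ receives $\sum_k|U_{jk}|^2n_k$ photons on average.

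\begin{defin}\emph{(Disentangled Protocol):}
Let $\psi_a$ have squeezers $n_{a,k}$ and interferometer $U^a$. The protocol $\mc B^\flat$ replaces each triple of $\mc B$ by the triples
\begin{equation}
\big(\{j\},\ \zeta_{n_{a,k}},\ w_a|U^a_{jk}|^2\big)
\end{equation}
for all $j\in\bs s_a$ and all $k$.
\end{defin}

The new protocol is unentangled, and no channel receives more energy than before. A $k$-LNN protocol with $N_S$ photons per mode becomes the probe $\zeta_{N_S}$ on every channel.

\section{Analytical Methods\label{sec:meth}}

\subsection{A Four-Point Inequality}

\begin{theorem}\label{th:four}
For CMs $V\leq V'$ and $W\leq W'$ on the same modes, and all $0<\alpha<1$,
\begin{multline}
C_\alpha(V,W)+C_\alpha(V',W')\\
\leq C_\alpha(V,W')+C_\alpha(V',W).\label{eq:four}
\end{multline}
In particular, $V_1\leq V_2\leq V_3$ implies
\begin{equation}
C_\alpha(V_1,V_3)\geq C_\alpha(V_1,V_2)+C_\alpha(V_2,V_3).\label{eq:rev}
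\end{equation}
\end{theorem}

The states need not commute. Related tools include log-determinant inequalities for CMs \cite{LHAW}, subadditivity of Gaussian R\'enyi entropies \cite{Camilo}, and a different noise-ordering inequality for the relative entropy \cite{MW}.

\subsection{The Single-Channel Bound}

Theorem~\ref{th:four} shows that the effect of removing noise is superadditive.

\begin{lemma}\label{lem:super}
Let $Y_1,\dots,Y_L\geq0$ be real matrices such that $W-\sum_lY_l$ is a CM. Then
\begin{equation}
\sum_lC_\alpha(W-Y_l,W)\leq C_\alpha\Big(W-\sum_lY_l,\,W\Big).
\end{equation}
\end{lemma}

Uniform noise commutes with interferometers. If the same noise is removed from every mode of a uniformly noisy output, the right-hand side therefore splits into one-mode terms. A symmetrisation turns this bound on a sum into a bound on each channel.

\begin{theorem}\label{th:single}
Let $\nu_x<\nu_y$, and consider a pure Gaussian probe with one mode per channel, squeezers $n_k$ and interferometer $U$. Let $\sigma$ be its output when all channels are $\mc E_y$, and $\rho_j$ its output when channel $j$ alone is changed to $\mc E_x$. Then, for all $0<\alpha<1$,
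\begin{equation}
C_\alpha(\rho_j,\sigma)\leq\sum_k|U_{jk}|^2\,c^{xy}_\alpha(n_k).\label{eq:single}
\end{equation}
\end{theorem}

The other modes can be viewed as idlers for channel $j$. Thus Gaussian idlers stored in copies of the noisier channel do not improve on single-mode squeezing, whatever their number or energy. The proofs for this section are in Appendix~\ref{app:ineq}.

\section{Results\label{sec:res}}

\subsection{Barcodes}

Our main result holds for every $m$, $\tau$ and noise alphabet.

\begin{theorem}\label{th:bar}
Every Gaussian block protocol satisfies
\begin{equation}
\xi(\mc B,\mc A^m)\leq\xi(\mc B^\flat,\mc A^m).
\end{equation}
For binary barcodes, the supremum of the exponent over Gaussian block protocols of energy at most $N_S$ is independent of $m$ and equals
\begin{equation}
\xi_G(N_S)=\sup_{0<\alpha<1}\hat c^{BT}_\alpha(N_S).\label{eq:opt}
\end{equation}
It is approached by time-sharing two single-mode squeezed vacua.
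\end{theorem}

A barcode reader must detect one quiet channel when all its possible partners are noisy. Regrouping the probe-domains cannot avoid this case, and Theorem~\ref{th:single} shows that such partners do not help.

Reference~\cite{HP2} notes that the best probe-domains may depend on the unknown pattern. The bound survives if they are learned from measurements in earlier rounds. It also survives entanglement between uses, provided all channels are treated alike.

\begin{prop}\label{pr:ext}
For binary barcodes, the exponent per channel use is at most $\xi_G(N_S)$ in both of the following settings.

(a) The protocol sends copies of a Gaussian state with any fixed number of modes per channel and at most $N_S$ photons per mode on average. The state is invariant under a transitive group of channel permutations, and the final measurement is arbitrary.

(b) Each round sends an $m$-mode Gaussian probe with mean photon number at most $N_S$ in each mode, and measures its whole output. The probe and the measurement may depend on all earlier outcomes.
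\end{prop}

The gaps between protocols are explicit for weak additive noise. Let
\begin{equation}
\chi_\alpha(\kappa)=\tfrac12\left[\ln(1-\alpha+\alpha\kappa)-\alpha\ln\kappa\right]
\end{equation}
be $C_\alpha$ for two centred normal variables of variances $1$ and $\kappa$, and let $\chi=\max_\alpha\chi_\alpha$. If $\nu_T/\nu_B=\kappa$, the idler-assisted limit is $2\chi(\kappa)$, which corresponds to observing both quadratures of the noise \cite{PL17,EnvLoc}.

\begin{cor}\label{cor:gap}
Let $\tau=1$, $\nu_B=\nu$ and $\nu_T=\kappa\nu$, with $\kappa>1$ fixed and energy unlimited. As $\nu\to0$, the best barcode exponent of Gaussian block protocols tends to $\chi(\kappa)$. The exponent of every $k$-LNN protocol is at most $2\chi\big(\frac{2\kappa}{\kappa+1}\big)+o(1)$.
\end{cor}

In this limit, the best Gaussian block protocol attains half the assisted exponent. The $k$-LNN exponent stays below $2\chi(2)<0.06$ at every contrast, whereas $\chi(\kappa)$ is unbounded. Removing the entanglement can therefore improve the exponent by an arbitrarily large factor. Appendix~\ref{app:bar} proves these three statements.

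\subsection{Channel Position Finding}

The CPF exponent depends on whether the partners of the target are noisy or quiet.

\begin{theorem}\label{th:cold}
For a cold target and any $m\geq2$, every Gaussian block protocol satisfies
\begin{equation}
\xi(\mc B,\mc U^1_{\rm CPF})\leq\xi(\mc B^\flat,\mc U^1_{\rm CPF}).
\end{equation}
\end{theorem}

For a hot target, define
\begin{align}
b(\kappa)&=\chi_{1/2}(\kappa)=\tfrac12\ln\frac{1+\kappa}{2\sqrt\kappa},\\
H&=\max\left\{b(\kappa),\ 2b\left(\tfrac{\kappa+1}2\right)\right\}.
\end{align}

\begin{theorem}\label{th:hot}
Let $\tau=1$, $\nu_B=\nu>0$ and $\nu_T=\kappa\nu$, with $\kappa>1$ and $\delta=(\kappa-1)\nu<e^{-2H}$. For $m\geq2$, let $\xi_m$ be the supremum of $\xi(\mc B,\mc U^1_{\rm CPF})$ over Gaussian block protocols of any energy. Then
\begin{equation}
\frac{2(m-2)}{m-1}H\leq\xi_m\leq\frac{2m}{m-1}\ln\frac1{e^{-H}-\sqrt\delta}.\label{eq:hot}
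\end{equation}
As $\nu\to0$ and $m\to\infty$ at fixed $\kappa$, the optimum tends to $2H$. The best unentangled exponent tends to $2b(\kappa)$, and the best $k_{\max}$-LNN exponent tends to $4b(\frac{\kappa+1}2)$. The latter is optimal if and only if
\begin{equation}
\kappa\geq y_*^4=5.357\ldots,
\end{equation}
where $y_*$ is the real root of $y^3=y+2$.
\end{theorem}

Above this contrast, and in this limit, the protocol of Ref.~\cite{HP2} beats every unentangled Gaussian protocol, and larger Gaussian probe-domains cannot improve on it. Homodyne detection attains both limiting exponents, so the receiver needs no quantum memory. Appendix~\ref{app:cpf} proves both theorems.

\subsection{Exponentially Large Patterns}

We next ask how many channels can be searched with $M$ uses of each. Call a rate $R$ achievable if $p_{\rm err}\to0$ on $\mc U^u_{\rm CPF}$ when $m=\lceil e^{RM}\rceil$ and $M\to\infty$. We now allow any Gaussian state of all $mM$ input modes, with no block structure or symmetry. Define the one-mode relative entropy
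\begin{equation}
d(n)=D\big(\mc E_T(\zeta_n)\,\|\,\mc E_B(\zeta_n)\big).
\end{equation}

\begin{theorem}\label{th:cap}
Fix $u\geq1$ and let $\nu_B>|1-\tau|/2$. The target may be hot or cold. For non-adaptive, idler-free Gaussian probes with at most $N_S$ photons per mode on average, the supremum of achievable rates is $\hat d(N_S)$. Every smaller rate is achieved by single-mode squeezed vacua and a separate test on each channel.
\end{theorem}

Achievability is the familiar pulse-position argument \cite{Verdu,DPW}. The new part is the converse for entangled probes, proved in Appendix~\ref{app:cap}. The gain in Theorem~\ref{th:hot} thus makes a search more reliable, but does not raise the rate at which its size can grow.

\section{Conclusion and Outlook\label{sec:concl}}

For noise barcodes, single-mode squeezing supplies the whole exponent available to idler-free Gaussian block protocols. The same holds for locating one cold target, and for the Gaussian search capacity. Dynamic TMSV protocols are asymptotically optimal in a different regime: a sufficiently hot target in weak additive noise, with unlimited energy.

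Several cases remain open. We have not found the hot-target exponent at finite noise or energy. For barcodes, we have not treated asymmetric probes entangled across uses, or feedback combined with quantum memory. Patterns with unequal transmissivities need another idea, since their output CMs are generally not ordered. Finally, our converses do not apply to non-Gaussian probes. Grid states, which sense both quadratures without an idler \cite{Grid}, are natural candidates for exceeding them.

\appendix

\section{Overlap Inequalities\label{app:ineq}}

\begin{lemma}\label{lem:mono}
If $V\leq V'$ are CMs, then $G_\alpha(V)\leq G_\alpha(V')$.
\end{lemma}

\begin{proof}
Write
\begin{equation}
\Lambda_\alpha(\omega)=\frac{1+y^\alpha}{2(1-y^\alpha)},\qquad
y=\frac{\omega-\frac12}{\omega+\frac12}.
\end{equation}
With the principal power, this is analytic on $\mathbb C\setminus[-\frac12,\frac12]$, odd, and real on the rest of the real axis. It is a composition of three maps that preserve the upper half-plane, and equals $\omega/\alpha+O(1/\omega)$ at infinity. The Nevanlinna representation therefore gives
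\begin{equation}
\Lambda_\alpha(\omega)=\frac\omega\alpha-\int\frac{d\lambda_\alpha(t)}{\omega+t},
\end{equation}
where $\lambda_\alpha$ is a finite positive measure on $[-\frac12,\frac12]$. Oddness makes $\lambda_\alpha$ symmetric.

Suppose first that $V+i\Omega/2>0$. From $S\Omega S^T=\Omega$ we obtain
\begin{equation}
\Omega(V+it\Omega)^{-1}\Omega^T=S\,\frac{D-it\Omega}{D^2-t^2}\,S^T.
\end{equation}
The part odd in $t$ integrates to zero, so
\begin{equation}
G_\alpha(V)=\frac V\alpha-\int\Omega(V+it\Omega)^{-1}\Omega^T\,d\lambda_\alpha(t).
\end{equation}
Each $V+it\Omega$ is positive definite and inversion reverses the order. Hence $G_\alpha$ is monotone on such CMs.

In general, add $\epsilon I$ to $V$ and $V'$ and let $\epsilon\to0$. The map $G_\alpha$ is continuous, since it equals $V^{1/2}\phi(iV^{1/2}\Omega V^{1/2})V^{1/2}$ with $\phi(\omega)=\Lambda_\alpha(|\omega|)/|\omega|$.
\end{proof}

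\begin{proof}[Proof of Theorem~\ref{th:four}]
Let $X=G_\alpha(V)+G_{1-\alpha}(W)>0$. By Lemma~\ref{lem:mono}, the matrices
\begin{align}
E&=G_\alpha(V')-G_\alpha(V),\\
F&=G_{1-\alpha}(W')-G_{1-\alpha}(W)
\end{align}
are positive semidefinite. On inserting Eq.~(\ref{eq:PL}) into Eq.~(\ref{eq:four}), all the $z$ terms cancel. What remains is
\begin{align}
\ln\frac{\det(X+E+F)}{\det(X+E)}
&=\int_0^1\Tr[(X+E+\theta F)^{-1}F]\,d\theta\nonumber\\
&\leq\int_0^1\Tr[(X+\theta F)^{-1}F]\,d\theta\nonumber\\
&=\ln\frac{\det(X+F)}{\det X}.
\end{align}
For Eq.~(\ref{eq:rev}), take $(V,V',W,W')=(V_1,V_2,V_2,V_3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
By induction it suffices to treat $L=2$. Equation~(\ref{eq:rev}) gives
\begin{multline}
C_\alpha(W-Y_1-Y_2,W)\geq C_\alpha(W-Y_1,W)\\
+C_\alpha(W-Y_1-Y_2,W-Y_1).
\end{multline}
A Gaussian random displacement of covariance $Y_1$ maps the last pair of states to $(W-Y_2,W)$. By data processing, the last term is at least $C_\alpha(W-Y_2,W)$.
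\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
Put $\delta=\nu_y-\nu_x>0$ and $p_k=|U_{jk}|^2$. Undo the interferometer at the output. Then rotate the phase of each mode so that channel $j$ corresponds to the real unit vector $v=(\sqrt{p_k})_k$. The CMs of $\sigma$ and $\rho_j$ become
\begin{equation}
W=\bigoplus_kW_k,\qquad W-\delta\,vv^T\otimes I_2,
\end{equation}
where $W_k$ is a rotated CM of $\mc E_y(\zeta_{n_k})$. In particular, $C_\alpha(W_k-\delta I_2,W_k)=c^{xy}_\alpha(n_k)$.

Keep the $W_k$ fixed and regard $C_\alpha(\rho_j,\sigma)$ as a function $f(p)$ on the probability simplex. It is continuous by Eq.~(\ref{eq:PL}). We may thus assume $p_k=L_k/L$, with positive integers $L_k$ and $L$ a power of two.

Consider $L$ modes with CM $\tilde W=\bigoplus_kI_{L_k}\otimes W_k$. Let $h_1,\dots,h_L\in\{\pm L^{-1/2}\}^L$ be the orthonormal rows of a Hadamard matrix, and put $Y_l=\delta\,h_lh_l^T\otimes I_2$.

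The part of $h_l$ in block $k$ has squared norm $p_k$. A real orthogonal mixing of the modes in that block maps it to $(\sqrt{p_k},0,\dots,0)$. This mixing is passive and leaves $\tilde W$ unchanged. The other modes then factor out, in the same state under both hypotheses. Hence
\begin{equation}
C_\alpha(\tilde W-Y_l,\tilde W)=f(p)\quad\text{for every }l.
\end{equation}
Since $\sum_lY_l=\delta I$ and $\tilde W-\delta I$ is a CM, Lemma~\ref{lem:super} gives
\begin{equation}
Lf(p)\leq C_\alpha(\tilde W-\delta I,\tilde W)=\sum_kL_k\,c_\alpha^{xy}(n_k).
\end{equation}
Dividing by $L$ proves Eq.~(\ref{eq:single}).
\end{proof}

\section{Barcode Bounds\label{app:bar}}

For a protocol $\mc B$, define
\begin{equation}
\Gamma^{xy}_j(\alpha)=\sum_{a:j\in\bs s_a}w_a\sum_k|U^a_{jk}|^2c_\alpha^{xy}(n_{a,k}).
\end{equation}
For $\mc B^\flat$, the sum in Eq.~(\ref{eq:exp}) is exactly $\sum_j\Gamma_j^{i_ji'_j}(\alpha)$.

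\begin{proof}[Proof of Theorem~\ref{th:bar}]
Fix $j$ and symbols with $\nu_x<\nu_y$. The image space contains the all-$y$ pattern and the pattern with $x$ at $j$ and $y$ elsewhere. Domains that omit $j$ do not distinguish them. Applying Theorem~\ref{th:single} to the other domains, and minimising, gives
\begin{equation}
\xi(\mc B,\mc A^m)\leq\min_j\min_{\nu_x<\nu_y}\sup_\alpha\Gamma_j^{xy}(\alpha).\label{eq:min}
\end{equation}
Any two patterns differ at some channel. Moreover, $\Gamma_j^{xy}(\alpha)=\Gamma_j^{yx}(1-\alpha)\geq0$. The right-hand side is therefore $\xi(\mc B^\flat,\mc A^m)$.

In the binary case, some channel $j$ receives at most $N_S$ photons per use. For it, $\Gamma_j^{BT}(\alpha)\leq\hat c_\alpha^{BT}(N_S)$, so $\xi\leq\xi_G(N_S)$. Conversely, sending $\zeta_{n_k}$ with weight $q_k$ through every channel gives the exponent $\sup_\alpha\sum_kq_kc^{BT}_\alpha(n_k)$. Optimising over $(q_k,n_k)$ gives Eq.~(\ref{eq:opt}).
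\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ext}]
Order the symbols so that $\nu_x<\nu_y$, and use the pair of patterns above.

(a) Suppose there are $\ell$ modes per channel. First moments do not depend on the pattern and can be removed. By symmetry, $C_\alpha(\rho_j,\sigma)$ is independent of $j$. Lemma~\ref{lem:super} bounds $mC_\alpha(\rho_j,\sigma)$ by the value of $C_\alpha$ between the all-$x$ and all-$y$ outputs. By Section~\ref{sec:flat}, that value is at most
\begin{equation}
\sum_{k=1}^{m\ell}c_\alpha^{xy}(n_k)\leq m\ell\,\hat c_\alpha^{xy}(N_S).
\end{equation}
Each copy uses each channel $\ell$ times, so the Chernoff converse gives the claim.

(b) We use a tilting argument of the kind known for classical channels \cite{Hayashi}. We may assume $\xi_G=\xi_G(N_S)$ is finite. Given a history, let $P$ and $P'$ be the laws of the next outcome under the two patterns. Sums below are integrals for continuous outcomes. By Theorem~\ref{th:single} and data processing, the concave function $\phi(\alpha)=-\ln\sum P^\alpha P'^{1-\alpha}$ takes values in $[0,\xi_G]$.

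Fix $0<\epsilon<\frac12$, let $\alpha$ maximise $\phi$ on $[\epsilon,1-\epsilon]$, and set $\tilde P=e^{\phi(\alpha)}P^\alpha P'^{1-\alpha}$. Under $\tilde P$, the means of $\ln(\tilde P/P)$ and $\ln(\tilde P/P')$ are
\begin{equation}
\phi+(1-\alpha)\phi',\qquad\phi-\alpha\phi'.
\end{equation}
Both are at most $\xi_G/(1-\epsilon)$. Indeed, $\phi'=0$ at an interior maximum. At $\alpha=\epsilon$, concavity and non-negativity give $0\leq-\phi'\leq\phi/(1-\epsilon)$, and the other endpoint is symmetric. The means of $(P/P')^{\pm\epsilon}$ under $\tilde P$ are at most $e^{\xi_G}$. Hence both logarithms have variance at most $2e^{\xi_G}/\epsilon^2$.

Now draw every outcome from its conditional law $\tilde P$. By Chebyshev's inequality for martingales, both accumulated log-likelihood ratios are at most $M\xi_G/(1-\epsilon)+O(\sqrt M)$ with probability at least $\frac12$. The laws $P_M,P'_M$ of the full record therefore obey
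\begin{equation}
\sum\min(P_M,P'_M)\geq\tfrac12e^{-M\xi_G/(1-\epsilon)-O(\sqrt M)}.
\end{equation}
The left-hand side is at most $2^mp_{\rm err}$. Let $M\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Homodyne detection of a strongly squeezed quadrature approaches $\chi(\kappa)$. For the upper bounds, Theorem~\ref{th:bar} leaves two probes to examine: a squeezed vacuum on $B$ versus $T$, and a TMSV state on $BT$ versus $TT$.

Each output is an average of displaced copies of the probe. A displacement $e$ along the anti-squeezed quadratures leaves a squared overlap of at least $\exp(-|e|^2/2)$. Deleting these components of the noise thus changes each output by $O(\sqrt\nu)$ in trace norm, uniformly in the squeezing.

The modified outputs are the images, under a common channel, of the noise in the squeezed quadratures. For the squeezed vacuum, this is one normal variable with variance ratio $\kappa$. For the TMSV state, it is two independent normal variables with variance ratio $2\kappa/(\kappa+1)$. Data processing and Eq.~(\ref{eq:cont}) bound $C_\alpha$ by the corresponding classical value plus $o(1)$, uniformly for $\alpha$ in compact subsets of $(0,1)$.

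Near the endpoints, use $C_\alpha\leq2\chi_\alpha(\kappa)$, which follows by revealing the whole displacement of the changed channel. This bound vanishes as $\alpha\to0$ or $1$.
\end{proof}

\section{CPF Bounds\label{app:cpf}}

For each probe, let $\sigma$ be the all-background output and $\rho_j$ the output with a target at $j$. The CMs of $\rho_j$ and $\rho_k$ both lie above that of $\sigma$, or both lie below it. In either case, Eq.~(\ref{eq:four}) gives
\begin{equation}
C_\alpha(\rho_j,\rho_k)\leq C_\alpha(\rho_j,\sigma)+C_{1-\alpha}(\rho_k,\sigma).\label{eq:split}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cold}]
Sum Eq.~(\ref{eq:split}) with weights $w_a$, and apply Theorem~\ref{th:single} with $(x,y)=(T,B)$. The result is at most $\Gamma_j^{TB}(\alpha)+\Gamma_k^{BT}(\alpha)$. This is the exact value for $\mc B^\flat$, so Eq.~(\ref{eq:exp}) gives the claim.
\end{proof}

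\begin{proof}[Proof of Theorem~\ref{th:hot}]
\textit{Reduction to classical noise.} Undo the interferometer of a probe, and let the $q$ quadratures be the squeezed ones. The extra noise on channel $j$ is a centred normal vector $z\in\mathbb R^2$ of covariance $\delta I_2$. It displaces $(q,p)$ by $(A_qz,A_pz)$. These are the real and imaginary parts of a complex unit vector multiplied by $z_1+iz_2$. Consequently
\begin{equation}
\Tr A_q^TA_q=\Tr A_p^TA_p=1.
\end{equation}
Let $\rho'$ be obtained from $\sigma$ by the random displacement $(A_qz,0)$.

The overlap $Q_{1/2}$ of $\sigma$ with its translate by $e$ is $\exp[-\frac14e^TG_{1/2}(W)^{-1}e]$, where $W$ is the CM of $\sigma$ \cite{PL08}. We have $G_{1/2}(W)\geq W$, and $W$ is diagonal with $p$ entries at least $\frac12$. Joint concavity gives
\begin{equation}
Q_{1/2}(\rho_j,\rho')\geq\mathbb E\,e^{-|A_pz|^2/2}\geq1-\delta/2.
\end{equation}
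Thus $\|\sqrt{\rho_j}-\sqrt{\rho'}\|_2^2\leq\delta$, and by Cauchy--Schwarz
\begin{equation}
Q_{1/2}(\rho_j,\sigma)\geq Q_{1/2}(\rho',\sigma)-\sqrt\delta.
\end{equation}

The states $\rho'$ and $\sigma$ are the images, under a common channel, of centred normal vectors with covariances $\nu I+\delta A_qA_q^T$ and $\nu I$. That channel displaces the $q$ quadratures of the probe by its input and adds noise $\nu$ to the $p$ quadratures. Let $\theta$ and $1-\theta$ be the eigenvalues of $A_q^TA_q$, and put $\beta=\kappa-1$ and $s=\beta^2\theta(1-\theta)$. Data processing gives
\begin{align}
C_{1/2}(\rho',\sigma)&\leq b(1+\theta\beta)+b(1+(1-\theta)\beta)\\
&=\tfrac12\ln\frac{4+2\beta+s}4-\tfrac14\ln(1+\beta+s).\nonumber
\end{align}
The derivative in $s$ has the sign of $s-2$, so the maximum over $0\leq s\leq\beta^2/4$ is at an endpoint. It equals $H$. Therefore
\begin{equation}
C_{1/2}(\rho_j,\sigma)\leq K:=-\ln(e^{-H}-\sqrt\delta).\label{eq:K}
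\end{equation}

\textit{Choice of two positions.} Let $\gamma_j(\alpha)$ be the sum of $C_\alpha(\rho_j,\sigma)$ over the probes, with weights $w_a$. It is concave and non-negative, and $\gamma_j(\frac12)\leq K$. Hence $|\gamma_j'(\frac12)|\leq2K$, and some $j\neq k$ have slopes at $\frac12$ differing by at most $4K/(m-1)$. Bounding both functions by their tangents,
\begin{equation}
\gamma_j(\alpha)+\gamma_k(1-\alpha)\leq2K+\frac{2K}{m-1}.
\end{equation}
With Eqs.~(\ref{eq:split}) and (\ref{eq:exp}), this is the upper bound in Eq.~(\ref{eq:hot}).

\textit{Attainability.} Homodyne detection of squeezed vacua approaches $2b(\kappa)$. For the $k_{\max}$-LNN protocol, measure $(q_j-q_l)/\sqrt2$ and $(p_j+p_l)/\sqrt2$ on each pair. At strong squeezing, their variances tend to $\nu$ on two backgrounds and to $(\kappa+1)\nu/2$ if the pair contains the target. Given two candidate positions, $2(m-2)$ pairs contain exactly one of them, each with weight $1/(m-1)$. The limiting exponent is thus at least $4\frac{m-2}{m-1}b(\frac{\kappa+1}2)$. This proves the lower bound.

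A single-mode probe has $\theta\in\{0,1\}$, and a TMSV state has $\theta=\frac12$. For these two families, Eq.~(\ref{eq:K}) holds with $H$ replaced by $b(\kappa)$ and $2b(\frac{\kappa+1}2)$ respectively. This gives their exact limits.

Finally, $2b(\frac{\kappa+1}2)\geq b(\kappa)$ is equivalent to $\kappa^{1/4}(\kappa+3)\geq2(\kappa+1)$. With $y=\kappa^{1/4}>1$, this reads $(y-1)^2(y^3-y-2)\geq0$.
\end{proof}

\section{Search Capacity\label{app:cap}}

We first write the Gaussian relative entropy as an integral. An integral formula for it is also used in Ref.~\cite{MW}, and we claim no novelty for this step.

A symplectic eigenvalue $\omega$ contributes
\begin{equation}
g(\omega)=1+\int_{-1/2}^{1/2}\ln(\omega+t)\,dt
\end{equation}
to the von Neumann entropy, and $\det(V+it\Omega)=\prod_k(\omega_k^2-t^2)$. The entropy of $V$ is therefore the number of modes plus $\frac12\int\ln\det(V+it\Omega)\,dt$.

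Suppose $W=SDS^T$ has $D>\frac12$, and put $R_t=(W+it\Omega)^{-1}$. The corresponding state is proportional to $\exp(-\frac12\hat x^TJ\hat x)$, where $J=S^{-T}g'(D)S^{-1}=\int R_t\,dt$. Combining these facts,
\begin{equation}
D(W+Y\|W)=\frac12\int_{-1/2}^{1/2}\Tr h\big(R_t^{1/2}YR_t^{1/2}\big)\,dt,\label{eq:D}
\end{equation}
where $h(x)=x-\ln(1+x)$ is convex on $(-1,\infty)$ and $h(0)=0$.

\begin{proof}[Proof of Theorem~\ref{th:cap}]
By Section~\ref{sec:flat}, take the probe to be pure, with squeezers $n_1,\dots,n_{mM}$ and $\sum_kn_k\leq mMN_S$. Let $\sigma$ be the all-background output and $W$ its CM. The assumption on $\nu_B$ gives $W+i\Omega/2>0$.

The output $\rho_{\bs i}$ has CM $W+\delta\Pi_{\bs i}$, where $\delta=\nu_T-\nu_B$ and $\Pi_{\bs i}$ projects onto the quadratures that meet a target. For $|t|<\frac12$ we have $\delta R_t>-I$, because $W+\delta I$ is a CM. The matrices $\delta R_t^{1/2}\Pi_{\bs i}R_t^{1/2}$ and $\delta\Pi_{\bs i}R_t\Pi_{\bs i}$ have the same non-zero eigenvalues. Apply Jensen's inequality to each eigenvector of the latter in the range of $\Pi_{\bs i}$. Equation~(\ref{eq:D}) then gives
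\begin{equation}
D(\rho_{\bs i}\|\sigma)\leq\frac12\int_{-1/2}^{1/2}\Tr[\Pi_{\bs i}\,h(\delta R_t)]\,dt.
\end{equation}
The average of $\Pi_{\bs i}$ over $\mc U^u_{\rm CPF}$ is $(u/m)I$. Using Eq.~(\ref{eq:D}) again and undoing the interferometer,
\begin{align}
\mathbb E_{\bs i}D(\rho_{\bs i}\|\sigma)&\leq\frac umD(W+\delta I\|W)\nonumber\\
&=\frac um\sum_kd(n_k)\leq uM\hat d(N_S).
\end{align}
The left-hand side bounds the Holevo information of the output ensemble. Fano's inequality yields
\begin{equation}
(1-p_{\rm err})\ln\binom mu\leq uM\hat d(N_S)+\ln2.
\end{equation}
For $R>0$ we have $\ln\binom mu=uRM+O(1)$. Vanishing error therefore requires $R\leq\hat d(N_S)$.

Conversely, let $R<R'<\hat d(N_S)$. Choose rational weights $q_k$ that meet the energy constraint and satisfy $\sum_kq_kd(n_k)>R'$. Probe each channel with the states $\zeta_{n_k}$ in these proportions. The quantum Stein lemma \cite{HiaiPetz} supplies a test on its $M$ outputs with vanishing miss probability and false-alarm probability at most $e^{-R'M}$. The lemma applies after a Fock-space truncation, by lower semicontinuity of the relative entropy. Testing every channel gives $p_{\rm err}\leq o(1)+me^{-R'M}\to0$.
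\end{proof}

\begin{thebibliography}{99}
\bibitem{CPF} Q. Zhuang and S. Pirandola, Entanglement-enhanced testing of multiple quantum hypotheses, arXiv:2007.14554.
\bibitem{PL17} S. Pirandola and C. Lupo, Phys. Rev. Lett. \textbf{118}, 100502 (2017).
\bibitem{TW} M. Takeoka and M. M. Wilde, Optimal estimation and discrimination of excess noise in thermal and amplifier channels, arXiv:1611.09165.
\bibitem{EnvLoc} J. L. Pereira, Q. Zhuang, and S. Pirandola, Phys. Rev. Research \textbf{2}, 043189 (2020).
\bibitem{Pereira} J. L. Pereira, L. Banchi, Q. Zhuang, and S. Pirandola, Phys. Rev. A \textbf{103}, 042614 (2021).
\bibitem{HP1} C. Harney and S. Pirandola, Idler-free multi-channel discrimination via multipartite probe states, arXiv:2010.12354.
\bibitem{HP2} C. Harney and S. Pirandola, Analytical bounds for dynamic multi-channel discrimination, arXiv:2101.10694.
\bibitem{NairGu} R. Nair and M. Gu, Quantum sensing of phase-covariant optical channels, arXiv:2306.15256.
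\bibitem{ShiZhuang} H. Shi and Q. Zhuang, npj Quantum Inf. \textbf{9}, 27 (2023).
\bibitem{Gardner} J. W. Gardner \textit{et al.}, PRX Quantum \textbf{6}, 030311 (2025).
\bibitem{Niset} J. Niset, J. Fiur\'a\v sek, and N. J. Cerf, Phys. Rev. Lett. \textbf{102}, 120501 (2009).
\bibitem{GongGuha} Z. Gong and S. Guha, No-go theorem for ancilla-assisted Gaussian enhancement in passive-unitary estimation, arXiv:2606.00256.
\bibitem{Lieb} E. H. Lieb, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{Petz} D. Petz, Rep. Math. Phys. \textbf{23}, 57 (1986).
\bibitem{Ando} T. Ando, Math. Z. \textbf{197}, 403 (1988).
\bibitem{PL08} S. Pirandola and S. Lloyd, Phys. Rev. A \textbf{78}, 012331 (2008).
\bibitem{NS} M. Nussbaum and A. Szko\l a, Ann. Statist. \textbf{37}, 1040 (2009).
\bibitem{Li} K. Li, Ann. Statist. \textbf{44}, 1661 (2016).
\bibitem{Braunstein} S. L. Braunstein, Phys. Rev. A \textbf{71}, 055801 (2005).
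\bibitem{LHAW} L. Lami, C. Hirche, G. Adesso, and A. Winter, Phys. Rev. Lett. \textbf{117}, 220502 (2016).
\bibitem{Camilo} G. Camilo, G. T. Landi, and S. Eli\"ens, On the strong subadditivity of the R\'enyi entropies for bosonic and fermionic Gaussian states, arXiv:1810.07070.
\bibitem{MW} H. K. Mishra and M. M. Wilde, Gaussian entanglement and quantum communication: geodesic optimization and multimode bounds, arXiv:2610.18827.
\bibitem{Verdu} S. Verd\'u, IEEE Trans. Inf. Theory \textbf{36}, 1019 (1990).
\bibitem{DPW} D. Ding, D. S. Pavlichin, and M. M. Wilde, IEEE Trans. Inf. Theory \textbf{65}, 418 (2019).
\bibitem{Grid} K. Duivenvoorden, B. M. Terhal, and D. Weigand, Phys. Rev. A \textbf{95}, 012305 (2017).
\bibitem{Hayashi} M. Hayashi, IEEE Trans. Inf. Theory \textbf{55}, 3807 (2009).
\bibitem{HiaiPetz} F. Hiai and D. Petz, Commun. Math. Phys. \textbf{143}, 99 (1991).
\end{thebibliography}

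\end{document}
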